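# Learning Matrix Product States and Tree Tensor Networks of Unknown Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every constant $w$, an $n$-qubit matrix product state of bond dimension $w$ can be learned from copies in quasi-polynomial time when the order of the qubits is unknown. The same holds for tree tensor network states on an unknown tree. The learner runs in time $2^{\log^c n}\epsilon^{-c}$, where $c$ depends only on $w$. It outputs an order of the qubits and a matrix product state of polynomial bond dimension with fidelity at least $1-\epsilon$. Earlier efficient algorithms must be given the geometry, and without it the best published bounds we know are exponential in $n$.

The algorithm rests on a structural theorem about arbitrary pure states. A state can have exponentially many cuts of approximately constant Schmidt rank. We show that each such cut is described, up to changes that are harmless to a learner, by polylogarithmically many qubits on its two sides. The proof uses a version of Shearer's inequality for approximate rank.

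## 1 Introduction

We consider tomography of weakly entangled states when the arrangement of the qubits that exhibits the weak entanglement is hidden. For $X\subseteq[n]$, let $\mathcal H_X$ be the Hilbert space of the qubits in $X$, and let $\overline X=[n]\setminus X$. The *rank of $X$* in a state $\psi\in\mathcal H_{[n]}$ is the Schmidt rank of $\psi$ across the cut $(X,\overline X)$.

**Definition 1.1 (Tensor network states).** A unit vector $\psi$ is a *matrix product state* (MPS) of bond dimension $w$ in a given order of the qubits if every prefix of the order has rank at most $w$. It is a *tree tensor network state* of bond dimension $w$ if the qubits are the leaves of a tree of maximum degree 3 in which the leaves on one side of any edge form a set of rank at most $w$.

For $w\ge2$, the second class contains the first. If the order is known, an MPS can be learned in polynomial time [CPF+10]. If it is not, polynomially many copies still suffice, by hypothesis selection [BO21], so the question is computational.

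A natural approach is to build large sets of low rank out of small ones. It faces two obstacles. There may be exponentially many sets of low rank, as in the GHZ and W states. Also, copies reveal rank only approximately, so exact algebraic arguments are unavailable.

**Structural result.** Our first theorem addresses both obstacles. For a subspace $E\subseteq\mathcal H_X$, let $\Pi_E$ be the projector onto $E$, tensored with the identity on all other registers. The distance from $\psi$ to the vectors in which $X$ has rank at most $k$ is
$$\operatorname{err}_k(X)=\min_{E\subseteq\mathcal H_X,\ \dim E\le k}\|(I-\Pi_E)\psi\|.$$
Note that $\operatorname{err}_k(X)=\operatorname{err}_k(\overline X)$. Given a resolution $\delta>0$, we write $e_k(X)=\operatorname{err}_k(X)+\delta$.

**Theorem 1.2 (Short descriptions of low-rank cuts).** For all $W\ge2$ and $C\ge1$ there is a constant $c$ such that the following holds for all large $n$. Let $\psi$ be any $n$-qubit state, let $\delta>0$, and let $\operatorname{err}_W(T)\le C\delta$. Then there are sets $A\subseteq T$ and $B\subseteq\overline T$, of size at most $\log^c n$, with the following property. If
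$$A\subseteq T'\subseteq\overline B\qquad\text{and}\qquad e_k(T')\le C\,e_k(T)\ \text{ for all }k\le W,$$
then
$$e_k(X\cup T')\le 2^{\log^c n}\,e_k(X)\qquad\text{for all }X\supseteq T\text{ and all }k\le W.$$

Thus, a set $T'$ that agrees with $T$ on a few qubits, and is no more entangled than $T$, can be added to *every* superset of $T$ without raising its rank. It is essential that the error grows only by a factor independent of $\delta$, since we apply the theorem $O(\log n)$ times in succession.

**Learning.** Our main result is an algorithm that finds a good order of the qubits.

**Theorem 1.3.** For every $w\ge2$ there are a constant $c$ and a quantum algorithm with the following guarantee. It receives $\epsilon\in(0,1)$ and copies of a tree tensor network state of bond dimension $w$ on an unknown tree. It runs in time $O(2^{\log^c n}\epsilon^{-c})$. With probability at least $0.99$, it outputs an order of the qubits in which every prefix $P$ satisfies $\operatorname{err}_D(P)\le\epsilon$, where $D=n^{O(\log w)}$.

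The algorithm repeatedly takes pairwise unions of the sets it has found, and merges all sets that match the same description $(A,B)$. It tries every description, so it never has to compute or verify one. Combining it with tomography for a known order gives the learner.

**Corollary 1.4.** For every $w$ there is a constant $c$ such that tree tensor network states of bond dimension $w$ on an unknown tree are learnable from copies in time $O(2^{\log^c n}\epsilon^{-c})$. In particular, so are MPS of bond dimension $w$ in an unknown order. With probability at least $0.9$, the learner outputs an order and an MPS $\phi$ in that order, of bond dimension $\operatorname{poly}(n,1/\epsilon)$, with $|\langle\phi,\psi\rangle|^2\ge1-\epsilon$.

We assume no injectivity, genericity, decay of correlations, or lower bound on Schmidt coefficients. We do not optimize $c$, and we leave open whether polynomial time is possible.

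### 1.1 Related work

**Tomography with known geometry.** Cramer et al. [CPF+10] learn an MPS by disentangling its qubits one at a time along the chain. Bakshi et al. [BBK+25] give an agnostic version, which we use as our last step. Both algorithms take the order as input.

**Locating weak entanglement.** Bouland, Giurgica-Tiron and Wright [BGW25] find a hidden cut of rank one from copies in polynomial time, provided that the two factors are far from being products themselves. Their algorithm needs only one such cut. Ours handles any constant rank, but uses a whole tree of low-rank cuts.

**Finding variable orders.** The closest classical problem is order-finding for read-once oblivious algebraic branching programs, or equivalently for tensor trains. Bhargava, Dutta, Ghosh and Tengse [BDGT24] show that it is NP-hard when the width is part of the input. They give a $2^{O(n)}$-time algorithm for all instances and faster algorithms for generic ones. Dynamic programming over subsets is also used in [TT27]. The algorithms of [BDGT24] rely on exact rank tests, which copies of a state do not provide.

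**Short descriptions for submodular functions.** Describing a set by a few elements it contains and a few it avoids is a known technique for submodular functions with small integer values. It appears in the branch-width algorithm of Oum and Seymour [OS07] and in the DNF representation of Raskhodnikova and Yaroslavtsev [RY13]. Those arguments do not give Theorem 1.2, because the logarithm of the Schmidt rank is not submodular (see [CHLW14]) and our ranks are approximate.

## 2 Describing low-rank cuts by a few qubits

This section proves Theorem 1.2. We first establish a one-sided version (Lemma 2.6), which supplies the set $A$. We then use it to construct $B$.

Rank bounds such as $R$ and $W$ are constants, and $n$ is large in terms of them. A quantity is *short* if it is at most $\log^c n$, and *moderate* if it is at most $2^{\log^c n}$. Here $c$ may depend on the constants and on the exponents in the hypotheses of a statement. It never depends on the state, the sets or $\delta$. A set is short if its size is short.

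We write $a\lesssim b$ if $a\le Mb$ for a moderate $M$. A moderate number raised to a short power is moderate. We also apply $\operatorname{err}_k$ to vectors with an extra reference register, which then lies on the complementary side of the cut.

The first lemma is an approximate form of a rank inequality of [CHLW14]. It is proved in Appendix A.1.

**Lemma 2.1 (Boolean operations).** Let $k,l\ge1$, and let $Z$ be one of $X\cap Y$, $X\cup Y$, $X\setminus Y$ and $Y\setminus X$. For every vector,
$$\operatorname{err}_{16k^2l}(Z)\le5\big(\operatorname{err}_k(X)+\operatorname{err}_l(Y)\big).$$

The next definition is a quantitative form of the rank non-decreasing condition from operator scaling [Gur04].

**Definition 2.2 (Shrinking and spanning).** Let $X\subseteq S$, and let $U\subseteq\mathcal H_S$ and $E\subseteq\mathcal H_X$ be subspaces.

- $U$ is *$\gamma$-close* to $E$ if $\|(I-\Pi_E)u\|\le\gamma\|u\|$ for all $u\in U$.
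- $X$ *$\gamma$-shrinks* $U$ if $U$ is $\gamma$-close to some $E\subseteq\mathcal H_X$ with $\dim E<\dim U$.
- $X$ *$\gamma$-spans* $U$ if it $\gamma$-shrinks no subspace of $U$.

For $\gamma<1$, no set $\gamma$-shrinks a line. The next lemma is proved in Appendix A.2.

**Lemma 2.3 (Exchange).** Let $U\subseteq\mathcal H_S$ have dimension at most $R$, and suppose that $X\cap S$ $\gamma$-spans $U$, where $0<\gamma\le1/2$. Then, for every vector $\varphi$ and every $k\le R$,
$$\operatorname{err}_k(X\cup S)\le\gamma^{-O(1)}\big(\operatorname{err}_k(X)+\|(I-\Pi_U)\varphi\|\big).$$

Our main tool, proved in Section 3, says that shrinking sets cannot cover every qubit with probability close to one.

**Lemma 2.4 (Shearer's inequality for approximate rank).** For every $R$ there is $\theta\in(0,1/2)$, with $1/\theta$ short, such that the following holds. Let $U\subseteq\mathcal H_S$ satisfy $2\le\dim U\le R$, and let $X\subseteq S$ be a random set that always $\theta$-shrinks $U$. Then some $v\in S$ satisfies $\Pr[v\notin X]\ge\theta$.

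Its first consequence controls unions of many sets.

**Lemma 2.5 (Unions).** For every $R$ there is a short $m$ such that, for every vector, every $k\le R$ and every nonempty family of sets $X_i$,
$$\operatorname{err}_k\Big(\bigcup_iX_i\Big)\lesssim\max_{1\le|Z|\le m}\operatorname{err}_k\Big(\bigcup_{i\in Z}X_i\Big).$$

*Proof.* The case $k=0$ is trivial. By discarding redundant sets, we may assume that there are at most $n$ of them. Take $\theta$ from Lemma 2.4 for $R+1$, and let $m=\lfloor1/\theta\rfloor+1$. Write $X_Z=\bigcup_{i\in Z}X_i$.

Suppose $|Z|>m$. Split $Z$ into $m$ nearly equal parts, and let $Z_j$ be $Z$ without its $j$th part. Let $E_j$ attain $\operatorname{err}_k(X_{Z_j})$. Each qubit of $X_Z$ is missing from at most one of the sets $X_{Z_j}$. By Lemma 2.4, no $(k+1)$-dimensional subspace of $\mathcal H_{X_Z}$ is $\theta$-close to every $E_j$.

Hence the operator $\sum_j(I-\Pi_{E_j})$ on $\mathcal H_{X_Z}$ has at most $k$ eigenvalues that are at most $\theta^2$. Projecting onto their eigenvectors gives
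$$\theta^2\operatorname{err}_k(X_Z)^2\le\sum_j\operatorname{err}_k(X_{Z_j})^2.$$
So, at the cost of a factor $\sqrt m/\theta$, we can pass to an index set of size at most $(1-\frac1{2m})|Z|$. After $O(m\log n)$ steps at most $m$ indices remain, and the total cost is moderate. ∎

We will use the *greedy hitting bound* twice. Suppose that every nonempty subfamily of a family of $N$ sets has a point lying in at least a $\theta$ fraction of its members. Then some $1+\theta^{-1}\ln N$ points meet all $N$ sets.

**Lemma 2.6 (Anchors).** For every $R$ there is $\gamma\le1/2$, with $1/\gamma$ moderate, such that the following holds. For every $U\subseteq\mathcal H_S$ of dimension at most $R$, there is a short set $A\subseteq S$ such that every $X$ with $A\subseteq X\subseteq S$ $\gamma$-spans $U$.

Before the proof, we record the form in which the lemma is used. Fix a vector and a set $S$, and apply the lemma to a subspace attaining $\operatorname{err}_R(S)$. We call the resulting set $a(S)$ an *anchor of $S$ at rank $R$*. By Lemma 2.3, for all $k\le R$,
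$$X\supseteq a(S)\quad\Longrightarrow\quad\operatorname{err}_k(X\cup S)\lesssim\operatorname{err}_k(X)+\operatorname{err}_R(S).\tag{1}$$
For vectors in $\mathcal H_{[n]}$, taking complements gives
$$X\cap a(S)=\emptyset\quad\Longrightarrow\quad\operatorname{err}_k(X\setminus S)\lesssim\operatorname{err}_k(X)+\operatorname{err}_R(S).\tag{2}$$

*Proof of Lemma 2.6.* We use induction on $R$. For $R=1$, take $A=\emptyset$ and $\gamma=1/2$. For $R\ge2$, take $\theta$ from Lemma 2.4. The value of $\gamma$ is chosen below.

Let $\mathcal N$ be a $\gamma$-net of the subspaces of $U$ of dimension at least 2, with distance measured by the operator norm on projectors. We can take $|\mathcal N|\le\gamma^{-O(1)}$. A set that $\gamma$-shrinks a subspace of $U$ also $2\gamma$-shrinks a member of $\mathcal N$.

*Covering the shrinking sets.* Fix $U'\in\mathcal N$ with orthonormal basis $u_1,\dots,u_k$, and compute errors for the vector $k^{-1/2}\sum_iu_i\otimes|i\rangle$. Every $X$ that $2\gamma$-shrinks $U'$ has $\operatorname{err}_{k-1}(X)\le2\gamma$. By induction, it has an anchor at rank $k-1$. Group these sets $X$ by their anchor.

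All members of a group contain their common anchor. By repeated use of (1), a union of a short number of them has $\operatorname{err}_{k-1}\lesssim\gamma$. By Lemma 2.5, the union $X^*$ of the whole group has $\operatorname{err}_{k-1}(X^*)\le M\gamma$, where $M$ is moderate and independent of $\gamma$. Set $\gamma=\theta/(2M\sqrt R)$. Then $X^*$ $(\theta/2)$-shrinks $U'$.

Over all $U'\in\mathcal N$, we obtain a moderate number of sets $X^*$. Every set that fails to $\gamma$-span $U$ is contained in one of them.

*Escaping the cover.* Let $\mathcal N'$ be a $(\theta/2)$-net of the same subspaces, of short size. Assign each $X^*$ to a member of $\mathcal N'$ that it $\theta$-shrinks. Consider the sets assigned to one member. By Lemma 2.4, the greedy hitting bound applies to their complements in $S$, so a short set meets all these complements.

Let $A$ be the union of these short sets over $\mathcal N'$. Then $A$ is short and is contained in no $X^*$. ∎

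To construct $B$, we use random contractions. Let $g_Y$ denote contraction of the register $\mathcal H_Y$ with a standard complex Gaussian vector. If $Y$ is empty, this is multiplication by a Gaussian scalar. For a fixed unit vector $u$ and any $t>0$,
$$\mathbb E\|g_Yu\|^2=1,\qquad\Pr\big[\|g_Yu\|^2\le t\big]\le3t.\tag{3}$$
Indeed, $\|g_Yu\|^2$ is a convex combination, with weights $\lambda_i$, of independent exponential variables of mean 1. Therefore $\mathbb E\exp(-\|g_Yu\|^2/t)=\prod_i(1+\lambda_i/t)^{-1}\le t$, and Markov's inequality applies.

**Proposition 2.7.** For every $R\ge1$ there is a constant $\kappa\in(0,1)$ with the following property. Let $U\subseteq\mathcal H_S$ have dimension $R$, and let $J_1,\dots,J_{R+1}\subseteq S$ be disjoint. Then there is an $i$ such that, for every partition $J_i=Y\cup Y'$, the product $g=g_Yg_{Y'}$ of independent contractions satisfies
$$\Pr\big[\|gu\|\ge\kappa\|u\|\text{ for all }u\in U\big]\ge\kappa.$$

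*Proof.* Put $q=R+1$, $t=1/(24qR)$ and $\kappa=t^R/(4qR)$. Suppose that every $J_i$ has a partition violating the claim, and let $g_1,\dots,g_q$ be the corresponding independent maps. Let $u_i\in U$ be a unit vector minimizing $\|g_iu_i\|$, chosen as a function of $g_i$. Let $G_i=\prod_{j\ne i}g_j$.

Each of the following events has probability at least $3/4$.

1. $\|g_iu_i\|<\kappa$ for all $i$. This holds by assumption.
2. $\|G_iu_j\|\le2q\|g_ju_j\|$ for all $j\ne i$. This follows from (3) and Markov's inequality, after conditioning on $g_j$.
3. $\|G_iu_i\|\ge t^R$ for all $i$. This follows from (3), since $G_i$ consists of $2R$ contractions independent of $u_i$.

Fix an outcome in all three events. The $q$ vectors $u_i$ are linearly dependent, so for some $i$ we have $u_i=\sum_{j\ne i}\alpha_ju_j$ with all $|\alpha_j|\le1$. Applying $G_i$ gives $t^R\le2qR\kappa$, a contradiction. ∎

For the rest of the section, fix $\psi$, $W$ and $\delta$. Write $X\preceq Y$ if $e_k(X)\lesssim e_k(Y)$ for all $k\le W$.

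**Lemma 2.8 (Disjoint extensions).** Suppose that $\operatorname{err}_W(T)\lesssim\delta$. Let $J_1,\dots,J_{W+1}\subseteq\overline T$ be disjoint sets with $T\cup J_i\preceq T$. Then there is an $i$ such that $X\cup J_i\preceq X$ for all $X\supseteq T$.

*Proof.* Choose a moderate $M\ge1$ such that $e_W(T)\le M\delta$ and $e_k(T\cup J_i)\le Me_k(T)$ for all $i$ and all $k\le W$. Let $\kappa$ be valid in Proposition 2.7 for all $R\le W$. Put $K=\sqrt{4W/\kappa}$ and $L=1+2KM/\kappa$.

*Choosing a gap.* Let $R\le W$ be the least nonnegative integer with $e_R(T)\le L^{W-R}M\delta$, and put $\eta=e_R(T)$. Thus $\eta\lesssim\delta$. If $R=0$, then $1\lesssim\delta$ and the claim is trivial. Otherwise $e_{R-1}(T)\ge L\eta$.

Let $s_1\ge s_2\ge\cdots$ be the Schmidt coefficients across $T$. Since $e_{k-1}(T)\le s_k+e_k(T)$, we have
$$s_R\ge(L-1)\eta,\qquad e_{k-1}(T)\le(W+1)s_k\quad\text{for }1\le k\le R.$$

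Let $U\subseteq\mathcal H_{\overline T}$ be spanned by the top $R$ Schmidt vectors, and choose $i$ by Proposition 2.7. Put $F=T\cup J_i$. Let $s'_k$ be the Schmidt coefficients across $F$, let $U_F\subseteq\mathcal H_F$ be spanned by its top $R$ Schmidt vectors, and let $\psi'=\Pi_{U_F}\psi$. Then
$$\|\psi-\psi'\|\le M\eta,\qquad s'_k\le e_{k-1}(F)\le M(W+1)s_k\quad\text{for }1\le k\le R.\tag{4}$$

Fix $X\supseteq T$. We show that $X\cap F$ $\beta$-spans $U_F$, where
$$\beta=\frac12\Big(\frac{\kappa}{2KM(W+1)}\Big)^W.$$
Lemma 2.3 then gives $\operatorname{err}_k(X\cup J_i)\lesssim\operatorname{err}_k(X)+M\eta$, as required.

*Comparing volumes.* Suppose instead that a subspace $U'\subseteq U_F$ is $\beta$-close to some $E\subseteq\mathcal H_{X\cap F}$ of smaller dimension. Let $Y=J_i\cap X$, $Y'=J_i\setminus X$ and $g=g_Yg_{Y'}$. By (3) and Markov's inequality, each of the bounds
$$\|g(\psi-\psi')\|\le KM\eta,\qquad\big\|g|_{U_F}\big\|\le K,\qquad\big\|g(I-\Pi_E)|_{U'}\big\|\le K\beta$$
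fails with probability at most $\kappa/4$. We can therefore fix a $g$ that satisfies all three and has $\|gu\|\ge\kappa\|u\|$ on $U$.

View $g\psi$ as a matrix across $(T,\overline F)$. For $k\le R$, its $k$th singular value is at least $\kappa s_k$. This follows by projecting the register $T$ onto its top $R$ Schmidt vectors. Hence the $k$th singular value of $g\psi'$ is at least $\kappa s_k-KM\eta\ge\kappa s_k/2$.

The product of these $R$ singular values equals $\prod_{k\le R}s'_k$ times the product of the singular values of $g|_{U_F}$. By (4), the least singular value of $g|_{U_F}$ is at least
$$K^{1-R}\Big(\frac{\kappa}{2M(W+1)}\Big)^R>K\beta.$$
However, $g\Pi_E$ maps $U'$ into $g_Y(E)$, whose dimension is less than $\dim U'$. So some unit vector $u\in U'$ has $g\Pi_Eu=0$, and then $\|gu\|\le K\beta$. This is a contradiction. ∎

*Proof of Theorem 1.2.* Let $A$ be an anchor of $T$ at rank $W$. If $T'\supseteq A$ and $e_k(T')\le Ce_k(T)$ for all $k\le W$, then (1) gives $T\cup T'\preceq T$. Let $\mathcal E$ be the family of all sets $F=T\cup T'$ that arise in this way. Each has $\operatorname{err}_W(F)\lesssim\delta$.

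*Grouping.* Group the members of $\mathcal E$ by the pair of anchors $(a(F),a(\overline F))$ at rank $W$. The number of groups is moderate.

Write the intersection of a group as $T\cup J$, with $J\subseteq\overline T$. It contains the common anchor $a(F)$. The complements of the members share the anchor $a(\overline F)$, so (1) and Lemma 2.5, applied to these complements, give
$$T\cup J\preceq T.\tag{5}$$
By Lemma 2.1, $\operatorname{err}_{16W^3}(J)\lesssim\delta$. Let $a(J)$ be an anchor at rank $16W^3$. Call the qubits in $a(F)\cup a(J)$ the *marks* of the group. Let $r\ge1$ be a short bound on the number of marks of any group.

Call a group *bad* if $e_k(X\cup F)>M^*e_k(X)$ for some member $F$, some $X\supseteq T$ and some $k\le W$. The moderate number $M^*$ is specified below. Put $q=W+1$.

*Claim.* For every nonempty collection of bad groups, some qubit lies in the set $J$ of at least a $1/(q^2r)$ fraction of them.

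Suppose not, and draw $q$ groups from the collection independently and uniformly. Denote their sets by $J_1,\dots,J_q$. By a union bound, there is an outcome in which $J_i$ contains no mark of the $j$th group whenever $i\ne j$. Fix it, and define the disjoint sets
$$J'_j=J_j\setminus\bigcup_{i\ne j}J_i.$$
For $i\neq j$, the set $T\cup J_j$ is disjoint from $a(J_i)$. Applying (2) for each such $i$, and then (5), gives
$$T\cup J'_j\preceq T\cup J_j\preceq T.$$
By Lemma 2.8, there is a $j$ such that $X\cup J'_j\preceq X$ for all $X\supseteq T$.

No mark of the $j$th group was removed in forming $J'_j$. Hence $T\cup J'_j$ contains $a(F)$ for every member $F$ of that group. By (1),
$$X\cup F\preceq X\cup J'_j\preceq X\qquad\text{for all }X\supseteq T.$$
The moderate factor in this chain does not depend on the definition of a bad group. Take $M^*$ to be this factor. Then the $j$th group is not bad, a contradiction. This proves the claim.

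By the greedy hitting bound, a short set $B\subseteq\overline T$ meets the set $J$ of every bad group. It therefore meets every member of a bad group. If $T'$ is as in the theorem, then $T\cup T'$ belongs to $\mathcal E$ and avoids $B$. So its group is not bad, which is the desired conclusion. ∎

## 3 Shearer's inequality for approximate rank

This section proves Lemma 2.4, using only Lemma 2.1 from the previous section.

For $\theta$-shrinking replaced by exact shrinking, the statement follows from submodularity of the von Neumann entropy [LR73] by the usual uncrossing argument. An error $\theta$, however, can contribute about $\theta^2n$ to an entropy, and we need $1/\theta$ to be short. We therefore truncate the entropy and uncross for only $O(\log\log n)$ rounds. The uncrossing follows the polarization recursion for the erasure channel [Ari09].

*Proof of Lemma 2.4.* Let $u_1,\dots,u_k$ be an orthonormal basis of $U$, and work with the vector $\varphi=k^{-1/2}\sum_iu_i\otimes|i\rangle$. Every outcome of $X$ has $\operatorname{err}_{k-1}(X)\le\theta$.

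Put $t=4\lceil\log_2(2\log_2n)\rceil$ and $\theta=\log^{-c}n$. The constant $c$ is chosen below, and is large enough that $\theta\le2^{-t-1}$. Suppose that $\Pr[v\notin X]<\theta$ for all $v\in S$.

Choose operations $\omega_1,\dots,\omega_t\in\{\cap,\cup\}$ independently and uniformly. Given these operations, let $Z_0$ be distributed as $X$. Obtain $Z_j$ by applying $\omega_j$ to two independent copies of $Z_{j-1}$.

*The process ends at $S$.* Fix $v\in S$ and put $y_j=2^{t-j}\Pr[v\notin Z_j\mid\omega]$. Then $y_0\le1/2$. An intersection gives $y_j\le y_{j-1}$, and a union gives $y_j\le y_{j-1}^2$. With probability $1-o(1)$, at least $t/4$ of the operations are unions, and then $y_t\le n^{-2}$. By a union bound over $v$,
$$\Pr[Z_t=S]=1-o(1).\tag{6}$$

*Truncated entropy.* Put $D_0=R$, $D_j=16D_{j-1}^3$, $N=D_t^3$ and $\beta=10^t\theta$. Both $\ln N$ and $10^t$ are short, independently of $c$. By Lemma 2.1, every outcome of $Z_j$ has $\operatorname{err}_{D_j}\le10^j\theta$. So do the intersection and the two differences of any two outcomes of $Z_{j-1}$.

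For a unit vector whose reduced state on $Z$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define
$$h(Z)=\sum_{i\le N}\lambda_i\ln(1/\lambda_i)\ \ge0.$$
If two unit vectors are within distance $6\beta$, their eigenvalue lists are within $\ell_1$-distance $12\beta$. As in Fannes' inequality [Fan73], their values of $h(Z)$ then differ by at most
$$\zeta=12\beta\ln\frac{N}{12\beta}.$$
This uses only that $f(x)=x\ln(1/x)$ is concave and satisfies $|f(x)-f(y)|\le f(|x-y|)$ for $|x-y|\le1/2$. Choose $c$ so large that $\beta=o(1)$ and $t\zeta=o(1)$.

*Uncrossing.* Let $Z,Z'$ be outcomes of $Z_{j-1}$. Project each of the disjoint registers $Z\cap Z'$, $Z\setminus Z'$ and $Z'\setminus Z$ onto its best subspace of dimension at most $D_t$, and normalize. This moves $\varphi$ by at most $6\beta$.

In the new vector, $Z$, $Z'$, $Z\cap Z'$ and $Z\cup Z'$ have rank at most $N$. Their values of $h$ are thus their von Neumann entropies, which are submodular. Returning to $\varphi$, we get
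$$h(Z\cap Z')+h(Z\cup Z')\le h(Z)+h(Z')+4\zeta.$$
Averaging over $\omega_j$ gives $\mathbb Eh(Z_j)\le\mathbb Eh(Z_{j-1})+2\zeta$.

The same continuity bound gives $h(Z_0)\le\ln(k-1)+\zeta$, while $h(S)=\ln k$. With (6), we obtain
$$(1-o(1))\ln k\le\mathbb Eh(Z_t)\le\ln(k-1)+(2t+1)\zeta=\ln(k-1)+o(1).$$
Since $k\le R$, this is false for large $n$. ∎

## 4 Learning tensor network states

We now prove Theorem 1.3 and Corollary 1.4. Put $W=w^4$. We may assume that $n$ is large, since otherwise full tomography and exhaustive search suffice.

We need two routine facts, proved in Appendix B. The first replaces the unknown tree by a shallow one.

**Proposition 4.1.** There is a depth $d=O(\log n)$, depending only on $n$, with the following property. For every tree tensor network state of bond dimension $w$, the nodes $\nu$ of the complete binary tree of depth $d$ can be labeled by sets $I_\nu$ of rank at most $W$ so that:

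- the root is labeled $[n]$;
- each leaf label has at most one qubit;
- every other label is the union of the labels of its two children.

The second describes the only measurements needed to find the order.

**Proposition 4.2.** There is a constant $C_0\ge1$ for which the following can be done. Given $X$, numbers $\delta,\alpha\in(0,1)$ and copies of $\psi$, compute powers of two $p_1,\dots,p_W$ in time $\operatorname{poly}(n,1/\delta,\log(1/\alpha))$. With probability at least $1-\alpha$, each $p_k$ is within a factor $C_0$ of $\operatorname{err}_k(X)+\delta$.

We call $(p_1,\dots,p_W)$ a *$\delta$-profile* of $X$. The set *passes at $\delta$* if $p_W\le2C_0\delta$. When the estimates are correct, every set with $\operatorname{err}_W\le\delta$ passes, and every set that passes has $\operatorname{err}_W\le C\delta$, where $C=2C_0^2$.

*Proof of Theorem 1.3.* Let $r$ be the bound on $|A|$ and $|B|$ in Theorem 1.2 for these $W$ and $C$. For a moderate $Q\ge1$ specified below, define
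$$\delta_{d+1}=\frac{\epsilon}{C\cdot10^{2d}},\qquad\delta_j=\delta_{j+1}/Q\quad\text{for }1\le j\le d.$$
The algorithm stores sets as ordered lists. The union of a sequence of lists is their concatenation, keeping only the first occurrence of each qubit.

> **Algorithm 1: Find-Order**
>
> 1. Let $\mathcal F_0$ consist of the empty list and all singletons.
> 2. For $j=1,\dots,d$, start with $\mathcal F_j$ empty and do the following.
>    - (a) Compute a $\delta_j$-profile of $F\cup F'$ for all $F,F'\in\mathcal F_{j-1}$. Let $\mathcal G_j$ consist of the unions that pass at $\delta_j$.
>    - (b) For all sets $A,B$ of size at most $r$ and every profile $p$ that occurred, form the *class* of all $T\in\mathcal G_j$ with profile $p$ and $A\subseteq T\subseteq\overline B$.
>    - (c) For each nonempty class, try each member as the first, followed by the others in any order. If all partial unions pass at $\delta_{j+1}$ for some choice, add the full union to $\mathcal F_j$, using one such choice.
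> 3. Output a list in $\mathcal F_d$ that contains all $n$ qubits.

*Running time.* The number $Q^d$ is moderate, so $1/\delta_1\lesssim1/\epsilon$. While all estimates are correct, each round has at most $(n+1)^{2r}\cdot O(\log(1/\delta_1))^W$ classes. This bounds $|\mathcal F_j|$, and $|\mathcal G_j|\le|\mathcal F_{j-1}|^2$. The number of estimates and the cost of each are therefore within the claimed bound, and we abort if that bound is exceeded.

Choose $\alpha$ so that all estimates are correct with probability at least $0.99$. We assume from now on that they are.

*Every output is a good order.* A prefix of a list in $\mathcal F_j$ is the union of a partial union from step (c), possibly empty, and a prefix of some $F\cup F'\in\mathcal G_j$. The latter is either a prefix of $F$, or the union of $F$ and a prefix of $F'$. The set $F$ has passed a test or has at most one qubit.

By induction, every prefix of the output is the union of a set with at most one qubit and at most $2d$ sets with $\operatorname{err}_W\le C\delta_{d+1}$. Add these sets one at a time, using Lemma 2.1 with $k=W$. The prefix then has
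$$\operatorname{err}_D\le10^{2d}C\delta_{d+1}=\epsilon,\qquad\text{where }D=2(16W^2)^{2d}=n^{O(\log w)}.$$

*There is an output.* Fix the sets $I_\nu$ of Proposition 4.1, and give the leaves height 0. We prove the following invariant for $j=0,\dots,d$.

> One can choose $F_\nu\in\mathcal F_j$ with $F_\nu\supseteq I_\nu$, for all nodes $\nu$ of height $j$, so that the following holds. For every node $\mu$ of height at least $j$, the union $X_\mu^j$ of the sets $F_\nu$ in the subtree of $\mu$ satisfies $\operatorname{err}_W(X^j_\mu)\le\delta_{j+1}$.

For $j=0$, take $F_\nu=I_\nu$.

Assume the invariant for $j-1$, and let $\nu$ have height $j$. The set $T_\nu=X_\nu^{j-1}$ is a union of two members of $\mathcal F_{j-1}$ and has $\operatorname{err}_W(T_\nu)\le\delta_j$. Hence it belongs to $\mathcal G_j$.

Apply Theorem 1.2 to $T_\nu$ with $\delta=\delta_j$. Consider the class given by the resulting $A,B$ and the profile of $T_\nu$. This class contains $T_\nu$, and we let $F_\nu$ be its union. Every member $T'$ of the class has $e_k(T')\le Ce_k(T_\nu)$ for all $k\le W$. Therefore,
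$$e_W(X\cup T')\lesssim e_W(X)\qquad\text{for all }X\supseteq T_\nu.\tag{7}$$

Now let $\mu$ have height at least $j$. The set $X_\mu^{j-1}$ contains every $T_\nu$ in the subtree of $\mu$, and $e_W(X^{j-1}_\mu)\le2\delta_j$. By (7), adding a short number of members of the corresponding classes leaves $\operatorname{err}_W\lesssim\delta_j$.

Apply Lemma 2.5 to the sets $X_\mu^{j-1}\cup T'$. It shows that adding *any* collection of these members leaves $\operatorname{err}_W\le Q\delta_j$, for a moderate $Q$ depending only on $n$ and $w$. This is our choice of $Q$.

Adding all the members gives $\operatorname{err}_W(X_\mu^j)\le\delta_{j+1}$. Taking $\mu=\nu$ shows that all partial unions pass in step (c) when $T_\nu$ is placed first. Hence $F_\nu\in\mathcal F_j$, in some order, and the invariant holds for $j$.

For $j=d$, the invariant gives a member of $\mathcal F_d$ containing $[n]$. ∎

The last step uses the following result for a known order.

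**Theorem 4.3 ([BBK+25]).** There is an algorithm that receives $D$, $\epsilon$, an order of the qubits and copies of an arbitrary $n$-qubit state $\rho$, and runs in time $\operatorname{poly}(n,D,1/\epsilon)$. With probability at least $0.99$, it outputs an MPS $\phi$ in that order, of bond dimension $\operatorname{poly}(n,D,1/\epsilon)$, such that $\langle\phi|\rho|\phi\rangle\ge\langle\phi'|\rho|\phi'\rangle-\epsilon$ for every MPS $\phi'$ of bond dimension $D$ in that order.

*Proof of Corollary 1.4.* Run Algorithm 1 with accuracy $\epsilon/(2n)$. By the standard truncation bound [Ose11], every vector is within distance $(\sum_P\operatorname{err}_D(P)^2)^{1/2}$ of a vector in which all prefixes $P$ have rank at most $D$. In our case this distance is at most $\epsilon/2$. So some MPS of bond dimension $D$ in the output order has fidelity at least $1-\epsilon/2$ with $\psi$. Apply Theorem 4.3 with accuracy $\epsilon/2$. ∎

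## References

- [Ari09] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 2009.
- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. *STOC*, 2025.
- [BDGT24] V. Bhargava, P. Dutta, S. Ghosh, A. Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.
- [BGW25] A. Bouland, T. Giurgica-Tiron, J. Wright. The state hidden subgroup problem and an efficient algorithm for locating unentanglement. *STOC*, 2025.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. *STOC*, 2021.
- [CHLW14] J. Cadney, M. Huber, N. Linden, A. Winter. Inequalities for the ranks of multipartite quantum states. *Linear Algebra Appl.*, 2014.
- [CPF+10] M. Cramer, M. Plenio, S. Flammia, R. Somma, D. Gross, S. Bartlett, O. Landon-Cardinal, D. Poulin, Y.-K. Liu. Efficient quantum state tomography. *Nature Communications*, 2010.
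- [DMM08] P. Drineas, M. Mahoney, S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 2008.
- [EAO+02] A. Ekert, C. Alves, D. Oi, M. Horodecki, P. Horodecki, L. Kwek. Direct estimations of linear and nonlinear functionals of a quantum state. *Phys. Rev. Lett.*, 2002.
- [Fan73] M. Fannes. A continuity property of the entropy density for spin lattice systems. *Commun. Math. Phys.*, 1973.
- [Gur04] L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.*, 2004.
- [LR73] E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.
- [OS07] S. Oum, P. Seymour. Testing branch-width. *J. Combin. Theory Ser. B*, 2007.
- [Ose11] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- [RY13] S. Raskhodnikova, G. Yaroslavtsev. Learning pseudo-Boolean $k$-DNF and submodular functions. *SODA*, 2013.
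- [TT27] Globally optimal mode ordering for tensor trains via subset dynamic programming. arXiv:2612.41468.

## A Deferred proofs for Section 2

### A.1 Proof of Lemma 2.1

Treat the reference register, if there is one, as an additional site. By taking complements, it suffices to consider $Z=X\cap Y$. We use leverage-score sampling, as in [DMM08].

View the vector $\varphi$ as a matrix whose columns lie in $\mathcal H_X$ and are indexed by the standard product basis of the other sites. Matrix norms in this proof are Frobenius norms. Let $a=\operatorname{err}_k(X)$ and $b=\operatorname{err}_l(Y)$.

Choose $V$ with $k'\le k$ orthonormal columns, $k'\ge1$, such that $\|\varphi-\varphi VV^\dagger\|=a$. Choose $\varphi'$ with $\|\varphi-\varphi'\|=b$ in which $Y$ has rank at most $l$. In each column of $\varphi'$, the set $X\cap Y$ has rank at most $l$.

Sample $s=16k^2$ indices independently, choosing $x$ with probability $p_x=\|V_x\|^2/k'$, where $V_x$ is the $x$th row of $V$. Let $\Delta$ be the average of $|x\rangle\langle x|/p_x$ over the samples. For every matrix $G$, the product $G\Delta V$ has mean $GV$, and
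$$\mathbb E\|G\Delta V-GV\|^2\le\frac ks\|G\|^2.$$
Apply this to $G=V^\dagger$ and to $G=\xi$, where $\xi=\varphi'-\varphi VV^\dagger$. By Markov's inequality, some outcome has
$$\|V^\dagger\Delta V-I\|\le\tfrac12,\qquad\|\xi\Delta V\|\le2\|\xi\|\le2(a+b).$$
Then the matrix
$$\varphi'\Delta V(V^\dagger\Delta V)^{-1}V^\dagger=\varphi VV^\dagger+\xi\Delta V(V^\dagger\Delta V)^{-1}V^\dagger$$
is within distance $a+4(a+b)$ of $\varphi$. Its columns lie in the span of $s$ columns of $\varphi'$, so $X\cap Y$ has rank at most $sl$ in it. ∎

### A.2 Proof of Lemma 2.3

Let $Z=X\setminus S$. Define $\gamma_1=\gamma$ and $\gamma_p=(\gamma_{p-1}/(3R))^{2R+3}$. We first show, for $p\le R+1$, that $X$ does not $\gamma_p$-shrink any $p$-dimensional subspace $\Phi\subseteq U\otimes\mathcal H_Z$. This is clear for $p=1$, and we proceed by induction.

Suppose that $\Phi$ is $\gamma_p$-close to $E\subseteq\mathcal H_X$, where $\dim E<p$. A unit vector in $\Phi$ has Schmidt rank at most $R$ across $(S,Z)$. So contraction with a suitable unit vector of $\mathcal H_Z$ is a map $z$ of norm at least $R^{-1/2}$ on $\Phi$.

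Put $\tau=\gamma_{p-1}/(3R)$. The maps $z|_\Phi$ and $z|_E$ have at most $2R+1$ singular values in total. Hence, for some $1\le j\le2R+2$, none of them lies in $(\tau^{j+1},\tau^j]$. Decompose $\Phi=\Phi_1\oplus\Phi_0$ and $E=E_1\oplus E_0$ into the singular subspaces above and below this interval. Then $\Phi_1\ne0$ and $\gamma_p\le\tau^{j+1}$.

For a unit vector $u\in\Phi_1$, we have $\|zu\|\ge\tau^j$ and $\|zu-z\Pi_{E_1}u\|\le2\tau^{j+1}$. Thus $z(\Phi_1)\subseteq U$ is $2\tau$-close to $z(E_1)\subseteq\mathcal H_{X\cap S}$. Since $2\tau\le\gamma$, the spanning assumption gives $\dim E_1\ge\dim\Phi_1$. Consequently,
$$\dim E_0<\dim\Phi_0<p.$$

For a unit vector $u\in\Phi_0$, orthogonality of $z(E_1)$ and $z(E_0)$ gives
$$\tau^j\|\Pi_{E_1}u\|\le\|z\Pi_Eu\|\le2\tau^{j+1}.$$
So $\Phi_0$ is $3\tau$-close to $E_0$. As $3\tau\le\gamma_{p-1}$, this contradicts the induction hypothesis.

Now let $E$ attain $\operatorname{err}_k(X)$, and put $\varphi'=\Pi_U\varphi$. Compress the operator $I-\Pi_E$ to $U\otimes\mathcal H_Z$, and let $E'$ be spanned by its eigenvectors with eigenvalue at most $\gamma_{R+1}^2$. The claim for $p=k+1$ gives $\dim E'\le k$. Moreover,
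$$\gamma_{R+1}\|(I-\Pi_{E'})\varphi'\|\le\|(I-\Pi_E)\varphi'\|\le\operatorname{err}_k(X)+\|\varphi-\varphi'\|.$$
Since $E'\subseteq\mathcal H_{X\cup S}$ and $\gamma_{R+1}\ge\gamma^{O(1)}$, the lemma follows from the triangle inequality. ∎

## B Deferred proofs for Section 4

### B.1 Proof of Proposition 4.1

Suppress the nodes of degree 2 in the tree of Definition 1.1, so that it has $O(n)$ nodes. We split it recursively into connected pieces by deleting edges, keeping at most four edges leaving each piece.

- If a piece has at least two nodes and at most three edges leave it, delete an edge that leaves at most $5/6$ of its nodes on each side. The edge from a centroid to its largest branch has this property.
- If four edges leave the piece, delete an edge that separates two of them from the other two. Such an edge exists because all degrees are at most 3. Three edges then leave each new piece.

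The number of nodes drops by a factor $5/6$ every two rounds, so all pieces are single nodes after $O(\log n)$ rounds.

Label each piece by the qubits it contains. The complement of a label is a disjoint union of at most four sets of rank at most $w$. Hence the label has rank at most $w^4$. Finally, make the depth uniform by inserting splits of the form $I=I\cup\emptyset$. ∎

### B.2 Proof of Proposition 4.2

Let $\rho$ be the reduced state on $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\sigma_k$ be their $k$th elementary symmetric polynomial, so $\sigma_1=1$. Since $\operatorname{err}_k(X)^2=\sum_{i>k}\lambda_i$, we have
$$\frac{\sigma_k\operatorname{err}_k(X)^2}{k+1}\le\sigma_{k+1}\le\sigma_k\operatorname{err}_k(X)^2.\tag{8}$$
The lower bound holds because the eigenvalues outside any $k$ indices sum to at least $\operatorname{err}_k(X)^2$. The upper bound holds because any $k+1$ indices include one larger than $k$.

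For $j\le W+1$, we estimate $\operatorname{Tr}\rho^j$ by applying a controlled cyclic shift to the qubits $X$ of $j$ copies [EAO+02]. Newton's identities then give estimates of all $\sigma_j$ with $j\le W+1$. Within the stated time, their additive error can be made at most $(\delta/K)^{2W+2}$ for any constant $K$.

For $k=1,2,\dots,W$, estimate $\sigma_{k+1}/\sigma_k$, stopping as soon as an estimate is below $\delta^2$. Whenever step $k$ is reached, induction gives $\sigma_k\ge(\delta^2/2)^{k-1}$. So, for large $K$, the estimate at this step has error at most $\delta^2/2$.

By (8), the square root of each estimate before the stop is within a constant factor of $\operatorname{err}_k(X)+\delta$. From the stop onward, $\operatorname{err}_k(X)=O(\delta)$, and we use $\delta$ itself. Rounding to powers of two gives the profile. ∎
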